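# Multi-environment Invariance Learning with Two Labeled Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning finds stable predictors by comparing regressions across environments. Its standard forms, including a recent extension to missing outcomes, need labels in every environment. We determine how many environments need labels at all. The setting is a faithful nonparametric structural equation model with an unknown graph, unknown interventions and hidden variables. If the direct causes of the outcome are observed, then labels in **two** environments, together with unlabeled covariates from the others, identify every invariant set of covariates in every environment. The first labeled environment is arbitrary, and the second is chosen by an explicit counting rule. Under arbitrary confounding of the outcome, provided invariant sets exist, it suffices to label a set cover computed from the data. This takes at most $p+1$ environments for $p$ covariates. Both bounds are sharp. Without faithfulness, without the unlabeled data, or without a second round of labeling, every environment may need labels. In linear Gaussian models we obtain exact variable selection and the oracle $\ell_2$ rate, with a total number of labels that does not depend on the number of environments.

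## 1 Introduction

A predictor that is accurate on its training distribution can fail on a new one, because part of its accuracy may come from associations that do not persist. Invariance learning addresses this problem with data from several environments. It keeps the sets of covariates on which the regression of the outcome is the same everywhere. Peters et al. (2016) introduced this idea for causal discovery. Rojas-Carulla et al. (2018), Arjovsky et al. (2019) and Pfister et al. (2021) developed it for robust prediction. Fan et al. (2024) and Gu et al. (2024) gave sample-efficient estimators in linear and nonparametric models.

These methods need outcomes from each environment, and outcomes are often the expensive part of the data. Jia and Bradic (2026) therefore ask how heterogeneity can be exploited when many outcomes are missing. They correct the objective of Fan et al. (2024) by prediction-powered imputation (Angelopoulos et al., 2023). With $p$ covariates and a set $\mathcal E$ of environments, their Theorems 2 and 3 still require more than $p+\log(4|\mathcal E|)$ labels in every environment. A site that records no outcomes cannot contribute.

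We ask how many environments need labels at all. There is a reason to expect the answer "all of them". Suppose a covariate shifts in an unlabeled environment. If it is a cause of the outcome it must be kept, and if it is an effect it must be discarded. Its own distribution can be the same in both cases. When each of $p$ covariates shifts in a different environment, this ambiguity appears to arise $p$ times.

In this work, we show that one well-chosen environment resolves all these ambiguities together. Our results are as follows.

1. If the direct causes of the outcome are observed, two labeled environments identify all invariant sets and their regression functions (Theorem 1). There is no restriction on the number of environments or on which mechanisms of the other variables change.
2. If the outcome is arbitrarily confounded, it suffices that the labeled environments cover an observable set of shifted covariates (Theorem 2). At most $p+1$ environments are then labeled.
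3. Neither count can be lowered. A single hidden confounder can raise the requirement from $2$ to $p+1$ (Theorem 3).
4. In linear Gaussian models, the two-environment procedure has non-asymptotic guarantees for selection and estimation (Theorem 4).

The main step is a comparability property. To each unlabeled environment we attach an observable set of suspect covariates. Each such set either contains, or is contained in, one fixed but unknown set of effects of the outcome. Labeling the environment with the most suspects then settles the suspects of every environment.

The closest earlier work is Magliacane et al. (2018). Under faithfulness, they use a theorem prover to ask whether a given set is invariant in an unlabeled target domain. The prover may be unable to decide, and they do not bound the labels needed to make it decide. They also note that an unaffected descendant of the outcome can rule out a direct intervention on it, and our Lemma 3 builds on this kind of observation. Saengkyongam et al. (2026) use many unlabeled environments to obtain robustness guarantees, assuming that no covariate causes the outcome. We assume no causal direction.

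Other work shows that two or three fully observed environments can identify causal structure (Peters et al., 2016; Fan et al., 2024; Montagna and Locatello, 2026). There, those few environments must themselves be sufficiently heterogeneous. Here each environment may shift a single variable, and the unlabeled environments supply the rest of the heterogeneity. Experimental design for causal discovery (Eberhardt et al., 2005; Gamella and Heinze-Deml, 2020) chooses interventions. We neither choose nor know the interventions, and only choose where to measure the outcome.

Relative to Jia and Bradic (2026), we add two requirements: faithfulness, and the freedom to select the second labeled environment. Theorem 3 shows that neither can be dropped.

Section 2 sets up the problem and Section 3 reviews the graphical tools. Section 4 describes the procedure, Section 5 states its guarantees, and Section 6 concludes. Proofs are in the Supplementary Materials.

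## 2 Background

### 2.1 Notation

Write $[p]=\{1,\dots,p\}$, and let $\boldsymbol x_S$ be the subvector of covariates indexed by $S\subseteq[p]$. The environments are $\mathcal E=\{0,1,\dots,|\mathcal E|-1\}$, with $|\mathcal E|\ge2$. Unions, intersections and maxima over $e$ range over $e\neq0$. The regression of the outcome on $\boldsymbol x_S$ in environment $e$ is
$$m^{(e,S)}(\boldsymbol x)=\mathbb E^{(e)}[y\mid \boldsymbol x_S].$$
In a directed acyclic graph (DAG), $\mathrm{pa}(v)$ is the set of parents of $v$, and $\mathrm{An}(A)$ consists of $A$ and all its ancestors. A set $W$ is *ancestral* if $\mathrm{An}(W)=W$.

### 2.2 Data Generating Process

**Structural equation model.** Let $G$ be an unknown finite DAG. Its nodes are the covariates $1,\dots,p$, the outcome $y$, and any number of hidden nodes. Let $k_v$ be the variable at node $v$. In environment $e$, the variables have density
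$$\prod_v q_v^{(e)}(k_v\mid \boldsymbol k_{\mathrm{pa}(v)})\tag{1}$$
with respect to a common $\sigma$-finite product measure. The kernels $q_v^{(e)}$ are strictly positive, and $\mathbb E^{(e)}[y^2]<\infty$. The only restriction across environments is that
$$\mathbb E^{(e)}[y\mid \boldsymbol k_{\mathrm{pa}(y)}]\ \text{ does not depend on } e.\tag{2}$$
Thus variables may be continuous or discrete, and the noise of the outcome may change.

**Invariant sets.** Our targets are the families
$$\mathcal I_e=\{S\subseteq[p]: m^{(e,S)}=m^{(0,S)}\text{ almost everywhere}\},\qquad \mathcal I=\bigcap_e\mathcal I_e .$$
If every parent of $y$ is a covariate, we say that *the parents of $y$ are observed*. We then write $S^*=\mathrm{pa}(y)$ and $m^*=m^{(0,S^*)}$, and (2) gives $S^*\in\mathcal I$. Apart from positivity, the structural equation model of Jia and Bradic (2026) is the special case with no hidden nodes and $m^*(\boldsymbol x)=\boldsymbol\beta^{*\top}\boldsymbol x$.

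### 2.3 Missing Outcomes

Until Section 5.4 we work with population distributions. The law of $\boldsymbol x$ is known in every environment. An environment is *labeled* if the joint law of $(\boldsymbol x,y)$ is also known there. For this it suffices that its outcomes are missing at random given $\boldsymbol x$, with positive probability of being observed. In the other environments no outcome is ever observed.

Environment $0$ is labeled. It is arbitrary and need not be free of interventions. A *strategy* may request labels in further environments, on the basis of everything it has seen. All our counts include environment $0$.

## 3 Preliminary: A Review of Graphical Separation

Following Mooij et al. (2020), we represent a change of environment by an extra node. Let $I_e$ contain the nodes $v\ne y$ with $q_v^{(e)}\ne q_v^{(0)}$. If $q_y^{(e)}\neq q_y^{(0)}$, let it also contain all children of $y$. The DAG $G_e$ is obtained from $G$ by adding a node $F$ and an arrow from $F$ to each member of $I_e$.

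The *family* of a node consists of the node and its parents. The *moral graph* of an ancestral set $W$ is the undirected graph on $W$ that joins two nodes whenever both lie in the family of some $w\in W$. A set $Z$ *separates* $a$ and $b$ if every path between them in the moral graph of $\mathrm{An}(\{a,b\}\cup Z)$ meets $Z$. This is d-separation. It implies conditional independence under any law that factorizes along the DAG (Lauritzen et al., 1990).

We write $\perp$ for separation in $G$ and $\perp_e$ for separation in $G_e$. For $W$ ancestral in $G$, let $M(W)$ be its moral graph, and let $M_e(W)$ be the moral graph of $W\cup\{F\}$ in $G_e$. Both graphs grow with $W$. Deleting $F$ from $M_e(W)$ leaves $M(W)$, so $a\perp b\mid Z$ is equivalent to $a\perp_e b\mid Z\cup\{F\}$.

Call a path or walk *bare* if none of its interior nodes is a covariate. It may pass through $y$ and through hidden nodes. Every bare walk contains a bare path with the same ends. Three standard facts follow directly from the definitions, in $G$ and in $G_e$.

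- **(S1)** If $Z$ separates $a$ and $b$, so does $Z\cup\{v\}$ for any $v\in\mathrm{An}(\{a,b\}\cup Z)\setminus\{a,b\}$.
- **(S2)** If $Z$ separates $a$ and $b$, so does $Z\cap W$ for any ancestral $W$ containing $a$ and $b$.
- **(S3)** No set of covariates separates $a$ and $b$ if and only if a bare path joins them in the moral graph of $\mathrm{An}(\{a,b\})$.

The paths in (S3) correspond to inducing paths (Richardson and Spirtes, 2002). We use three kinds of distributional relation, each with a graphical counterpart. Below, $a\in[p]$, $Z\subseteq[p]\setminus\{a\}$ and $S\subseteq[p]$.

| | Relation | Counterpart | Labels needed |
|---|---|---|---|
| (R1) | $y$ and $x_a$ are independent given $\boldsymbol x_Z$ in environment $0$ | $y\perp a\mid Z$ | in $0$ |
| (R2) | the law of $x_a$ given $\boldsymbol x_Z$ is the same in $0$ and $e$ | $F\perp_e a\mid Z$ | none |
| (R3) | $S\in\mathcal I_e$ | $F\perp_e y\mid S$ | in $0$ and $e$ |

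## 4 Methodology

### 4.1 Candidates from the First Labeled Environment

A covariate $j$ is a *neighbor* if (R1) fails for $(j,Z)$ for every $Z$. It is a *candidate* if it is a neighbor and conditioning on it never destroys an independence with $y$:
$$\text{if (R1) holds for }(a,Z)\text{ and }j\notin Z\cup\{a\},\text{ then (R1) holds for }(a,Z\cup\{j\}).\tag{3}$$
A violation of (3) is a known certificate that $j$ does not cause $y$ (Claassen and Heskes, 2011). Let $K$ be the set of candidates, and define
$$B_e=\{j\in K:\text{no member of }\mathcal I_e\text{ contains }j\},\qquad B=\bigcup_eB_e,\qquad S^\circ=K\setminus B .$$
We will show that $S^\circ$ is invariant everywhere. The difficulty is that $B_e$ can be read off only when $e$ is labeled.

### 4.2 Suspects from the Unlabeled Environments

Environment $e$ *touches* covariate $j$ if (R2) fails for $(j,Z)$ for every $Z$. Let $T_e$ be the set of covariates that it touches. Its *suspects* are
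$$U_e=\{j\in K\cap T_e:\ \text{for every neighbor }i\notin T_e,\ \text{(R2) holds for }(i,Z)\text{ with some }Z\not\ni j\}.$$
In words, a touched candidate is cleared if it is indispensable for explaining the shift of some untouched neighbor. Computing $T_e$ and $U_e$ requires no labels outside environment $0$.

### 4.3 The Second Labeled Environment

Label the environment with the most suspects,
$$e^*=\operatorname*{arg\,max}_e|U_e|,$$
breaking ties by the smallest index. This reveals $B_{e^*}$. Then set
$$\widetilde B=\begin{cases}\bigcup_eU_e&\text{if }B_{e^*}=U_{e^*},\\[2pt] B_{e^*}&\text{otherwise.}\end{cases}\tag{4}$$

For example, let $x_1$ be the parent of $y$ and let $x_2,\dots,x_p$ be its children, with no other arrows. Let environment $e\in[p]$ change only the mechanism of $x_e$. Then $K=[p]$, $U_1=\emptyset$, and $U_e=\{e\}$ for $e\ge2$. Labeling environment $2$ gives $B_2=\{2\}$. Rule (4) then discards all of $x_2,\dots,x_p$, although the labeled pair differs only in $x_2$.

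### 4.4 Recovering All Invariant Sets

Let $\Gamma_e$ be the graph whose vertices are the subsets of $[p]$. For $a\notin S$, join $S$ and $S\cup\{a\}$ if (R1) holds for $(a,S)$, or if (R2) holds for $(a,S)$ in environment $e$. This graph also requires no labels outside environment $0$. For each $e$, the procedure returns the connected component of $\Gamma_e$ that contains $K\setminus\widetilde B$.

## 5 Theory

We begin with the conditions.

**Condition 1.** The environments follow (1) and (2).

**Condition 2 (faithfulness).** Each of (R1)–(R3) implies its graphical counterpart.

**Condition 3.** Every $\mathcal I_e$ is nonempty.

**Condition 4.** Every candidate is an ancestor or a descendant of $y$.

Condition 3 is the premise of invariance learning. Condition 4 excludes candidates that are related to $y$ only through confounding. *Both hold whenever the parents of $y$ are observed*, whatever hidden variables are present elsewhere. Indeed, $S^*$ then belongs to $\mathcal I$, and it separates $y$ from every other non-descendant.

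The next result shows that, under Conditions 1 and 2, each relation is equivalent to its counterpart. It also shows that Condition 2 is generic in the usual sense.

**Proposition 1.**

(a) Under Condition 1, each graphical counterpart implies the corresponding relation.

(b) Fix $G$ and sets of nodes $J_e$. Consider linear Gaussian kernels, where the nodes in $J_e$ have their own intercepts, slopes and variances in environment $e$, except that only the variance of $y$ may change. All other parameters equal those of environment $0$. Then Condition 2 holds outside a Lebesgue-null set of parameters.

### 5.1 Three Structural Lemmas

The first lemma reduces the problem to finding one invariant set. The second supplies such a set.

**Lemma 1.** Under Conditions 1–3, $\mathcal I_e$ is a connected component of $\Gamma_e$.

**Lemma 2.** Under Conditions 1–3, $S^\circ\in\mathcal I$.

The third lemma is the comparability property. Let $C=K\setminus\mathrm{An}(y)$. This set is unknown, but it does not depend on the environment.

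**Lemma 3.** Under Conditions 1–4, every environment $e$ satisfies $B_e=U_e\cap C$, and
$$U_e\subseteq C\quad\text{or}\quad C\subseteq U_e .$$
The first inclusion holds whenever some neighbor that descends from $y$ is not touched by $e$.

### 5.2 Identification

**Theorem 1 (Two Labeled Environments Suffice).** Suppose Conditions 1 and 2 hold, and that the parents of $y$ are observed or, more generally, that Conditions 3 and 4 hold. Then $\widetilde B=B$, and the procedure of Section 4 returns $\mathcal I_e$ for every $e$.

Consequently, the covariate laws and the joint laws in environments $0$ and $e^*$ determine every $\mathcal I_e$, and every function $m^{(e,S)}$ with $S\in\mathcal I_e$.

If every environment is known to leave some observed child of $y$ untouched, Lemma 3 gives $B=\bigcup_eU_e$. One labeled environment is then enough.

We next drop Condition 4. Call $L\subseteq\mathcal E\setminus\{0\}$ a *cover* if every candidate touched by some environment is touched by a member of $L$. Whether $L$ is a cover can be checked before it is labeled.

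**Theorem 2 (Arbitrary Hidden Confounding).** Suppose Conditions 1–3 hold. For every cover $L$, we have $B=\bigcup_{e\in L}B_e$. Labels in $\{0\}\cup L$ therefore determine every $\mathcal I_e$, as the component of $\Gamma_e$ containing $S^\circ$. In particular, at most $|K|+1\le p+1$ labeled environments are needed.

To recover the causal regression function, even fully labeled data require sufficient heterogeneity.

**Condition 5.** The parents of $y$ are observed, and $m^{(0,S)}=m^*$ for every $S\in\mathcal I$ with $S\supseteq S^*$.

The second part follows from the identification condition of Gu et al. (2024). In centered linear Gaussian models it also follows from Condition 6 of Jia and Bradic (2026). It concerns all environments together, and it may fail for every pair of them.

**Corollary 1.** In the setting of either theorem, and for any weights $\omega^{(e)}\ge0$, the labeled and unlabeled data identify the minimizers over $S\in\mathcal I$ of the pooled risk
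$$\sum_{e\in\mathcal E}\omega^{(e)}\,\mathbb E^{(e)}\big[\{y-m^{(0,S)}(\boldsymbol x)\}^2\big].$$
Under Conditions 1, 2 and 5, two labeled environments identify $m^*$, which equals $m^{(0,S^\circ)}$.

### 5.3 Sharpness

Call a strategy *correct* on a class of models if it returns $\mathcal I$ for each of them. All the examples behind the next theorem are linear and Gaussian.

**Theorem 3 (Lower Bounds).**

(a) For any subsets $T_e\subseteq[p]$, there is a model with $K=[p]$ and these touched sets on which every strategy that is correct under Conditions 1–3 must label a cover. This remains true if at most one hidden variable is allowed. Taking $T_e=\{e\}$ for $e\in[p]$ forces $p+1$ labeled environments.

In the remaining parts, let $\mathcal E=\{0,\dots,p\}$ and consider models with no hidden variables that satisfy Conditions 1 and 2.

(b) One labeled environment is not enough. If the labeled environments must be chosen before any label is seen, all of them must be chosen.

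(c) A strategy that does not see the covariates of unlabeled environments must label all environments in the worst case, even if it is told the sets $I_e$.

(d) If Condition 2 is dropped, every strategy must label all environments in the worst case.

### 5.4 Non-asymptotic Variable Selection and $\ell_2$ Error Bound

Suppose each environment supplies covariates for $N$ i.i.d. units. Labeling an environment reveals the outcomes of its first $n\le N$ units.

Let $\boldsymbol\theta^{(e)}(b,Z)$ collect the intercept and slopes in the linear regression of $k_b$ on $\boldsymbol x_Z$ in environment $e$. Let $s^{(e)}(b,Z)$ be the residual variance. In a Gaussian model, each relation holds exactly when its *discrepancy* vanishes:

- for (R1), the absolute value of the slope of $x_a$ in $\boldsymbol\theta^{(0)}(y,Z\cup\{a\})$;
- for (R2), $\|\boldsymbol\theta^{(e)}(a,Z)-\boldsymbol\theta^{(0)}(a,Z)\|_2+|s^{(e)}(a,Z)-s^{(0)}(a,Z)|$;
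- for (R3), $\|\boldsymbol\theta^{(e)}(y,S)-\boldsymbol\theta^{(0)}(y,S)\|_2$.

**Condition 6.** The kernels are linear and Gaussian. The second moment matrix $\boldsymbol\Omega^{(e)}$ of $(1,\boldsymbol x,y)$ has eigenvalues in $[\kappa_L,\kappa_U]$ for every $e$, with $\kappa_L>0$. For some $\lambda\in(0,1]$, each discrepancy of type (R1) or (R2), and each of type (R3) in environment $e^*$, is zero or at least $\lambda$.

The margin $\lambda$ plays the role of the signal strengths $\mathbf s_+$ and $\mathbf s_-$ of Jia and Bradic (2026). Run the procedure of Section 4, accepting a relation when its sample discrepancy is at most $\lambda/2$. Use all $N$ units for (R2) and the labeled units otherwise. Let $\widehat S$ and $\widehat{\mathcal I}_e$ be the resulting estimates of $S^\circ$ and $\mathcal I_e$. Let $\widehat{\boldsymbol\beta}$ contain the least squares slopes of $y$ on $(1,\boldsymbol x_{\widehat S})$ in environment $0$, with zeros outside $\widehat S$.

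**Theorem 4.** Suppose Conditions 1–4 and 6 hold. There is a constant $c$, depending only on $(\kappa_L,\kappa_U)$, with the following property. For any $t>0$, if
$$n\ge c\,\frac{p+t}{\lambda^2}\qquad\text{and}\qquad N\ge c\,\frac{p+\log|\mathcal E|+t}{\lambda^2},$$
then with probability at least $1-6e^{-t}$ we have $\widehat S=S^\circ$ and $\widehat{\mathcal I}_e=\mathcal I_e$ for all environments.

Suppose Condition 5 also holds. Let $\boldsymbol\beta^*$ be the slope vector of $m^*$, and let $\sigma^2$ be the noise variance of $y$ in environment $0$. Then with probability at least $1-7e^{-t}$,
$$\widehat S=S^*\qquad\text{and}\qquad\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le\sigma\sqrt{\frac{2}{\kappa_Ln}}\Big(\sqrt{|S^*|+1}+\sqrt{2t}\Big).$$

The procedure uses $2n$ labels in total. For a given margin, the number of environments enters only through the unlabeled sample size, and only logarithmically.

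## 6 Conclusion

Under faithfulness, the number of environments that need labels is bounded independently of how many environments there are. The sharp bound is two when the direct causes of the outcome are observed, and $p+1$ under arbitrary confounding. In both cases, every invariance relation with the reference environment is recovered.

Two limitations remain. The procedure searches over subsets of covariates, so its running time is exponential in $p$, as for other general methods of exact invariance learning (see Gu et al., 2025). Its finite-sample guarantee also depends on a margin that may be small, and we do not claim that this dependence is optimal. It would be useful to know how much labeling a few more environments can compensate for a small margin.

## References

Angelopoulos, A. N., Duchi, J. C., and Zrnic, T. (2023). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

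Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. (2019). Invariant risk minimization. arXiv:1907.02893.

Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. In *UAI*.

Eberhardt, F., Glymour, C., and Scheines, R. (2005). On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. In *UAI*.

Fan, J., Fang, C., Gu, Y., and Zhang, T. (2024). Environment invariant linear least squares. *Annals of Statistics*, 52.

Gamella, J. L. and Heinze-Deml, C. (2020). Active invariant causal prediction: Experiment selection through stability. In *NeurIPS*.

Gu, Y., Fang, C., Bühlmann, P., and Fan, J. (2024). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

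Jia, Y. and Bradic, J. (2026). Multi-environment invariance learning with missing data. arXiv:2601.07247.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks*, 20.

Magliacane, S., van Ommen, T., Claassen, T., Bongers, S., Versteeg, P., and Mooij, J. M. (2018). Domain adaptation by using causal inference to predict invariant conditional distributions. In *NeurIPS*.

Montagna, F. and Locatello, F. (2026). Causal learning with the invariance principle. arXiv:2605.13589.

Mooij, J. M., Magliacane, S., and Claassen, T. (2020). Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78.

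Pfister, N., Williams, E. G., Peters, J., Aebersold, R., and Bühlmann, P. (2021). Stabilizing variable selection and regression. *Annals of Applied Statistics*, 15.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Rojas-Carulla, M., Schölkopf, B., Turner, R., and Peters, J. (2018). Invariant models for causal transfer learning. *Journal of Machine Learning Research*, 19.

Saengkyongam, S., Gamella, J. L., Miller, A. C., Peters, J., Meinshausen, N., and Heinze-Deml, C. (2026). Anti-causal domain generalization: Leveraging unlabeled data. arXiv:2602.17187.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

# Supplementary Materials

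Section A contains technical lemmas, Section B proves the identification results, and Section C proves Theorem 4. Whenever Conditions 1 and 2 are assumed, we identify each relation with its graphical counterpart. By (S3):

- $j$ is a neighbor exactly when a bare path joins $y$ and $j$ in $M(\mathrm{An}(\{y,j\}))$;
- $j\in T_e$ exactly when a bare path joins $F$ and $j$ in $M_e(\mathrm{An}(j))$;
- Condition 3 says that no bare path joins $F$ and $y$ in any $M_e(\mathrm{An}(y))$.

## A Technical Lemmas

Both lemmas assume Conditions 1–3.

**Lemma A.1.** Let $j\in K$ and $W=\mathrm{An}(\{y,j\})$.

(a) We have $j\in B_e$ if and only if a bare path joins $F$ and $y$ in $M_e(W)$. Hence $B_e$ contains no ancestor of $y$, and it contains every candidate that descends from one of its members.

(b) If $j\notin\mathrm{An}(y)$ and a bare path joins $F$ and $j$ in $M_e(W)$, then $j\in B_e$.

*Proof.* (a) Such a path lies in $M_e(\mathrm{An}(S\cup\{y\}))$ for every $S\ni j$, and it avoids $S$. So no such $S$ is in $\mathcal I_e$. If there is no such path, the covariates in $W$ form a member of $\mathcal I_e$ containing $j$. The two consequences follow from Condition 3 and from the monotonicity of $M_e$.

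(b) The node $j$ has no child in $W$. The nodes adjacent to it in $M_e(W)$ are therefore its parents in $G_e$, and these are pairwise adjacent. Since $j$ is a neighbor, a bare path also joins $y$ and $j$ in $M(W)$. Remove $j$ from both paths. The two new ends are not covariates, and they are equal or adjacent. This gives a bare walk from $F$ to $y$, and (a) applies. ∎

**Lemma A.2.** Let $S\subseteq K$ and $W=\mathrm{An}(S\cup\{y\})$. If a bare path joins $y$ to a covariate $c$ in $M(W)$, then $c\in K$.

*Proof.* We may assume $c\notin S$. Suppose first that $c$ is not a neighbor. By (S2), $y\perp c\mid Z$ for some set of covariates $Z\subseteq W$. By (3) we may add the members of $S$ one at a time, which gives $y\perp c\mid Z\cup S$. Since $\mathrm{An}(\{y,c\}\cup Z\cup S)=W$, this contradicts the existence of the bare path.

It remains to verify (3) for $c$. Let $y\perp a\mid Z$ with $c\notin Z\cup\{a\}$. If $c\in\mathrm{An}(\{y,a\}\cup Z)$, apply (S1). Otherwise $c$ is a proper ancestor of some $j\in S$, and $j\notin\mathrm{An}(\{y,a,c\}\cup Z)$. Add $j$ to the separator by (3), add $c$ by (S1), and remove $j$ by (S2). The result is $y\perp a\mid Z\cup\{c\}$. ∎

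## B Proofs for Identification Results

### B.1 Proof of Proposition 1

(a) The claim for (R1) is the Markov property in environment $0$. For the others, let $F$ be a fair coin that selects environment $0$ or $e$. The joint law factorizes along the DAG $G_e'$ in which $F$ points to exactly the nodes whose kernels differ, possibly including $y$. If the kernel of $y$ is unchanged, then $G'_e=G_e$, and the Markov property finishes the proof. So assume that it changes.

For (R2), take a path from $F$ to $a$ that avoids $Z$ in the relevant moral graph of $G_e'$. Only its first edge can be absent from $M_e(\mathrm{An}(Z\cup\{a\}))$. If it is absent, then $y\in\mathrm{An}(Z\cup\{a\})$, and that edge leads to $y$ or to a parent of $y$. Some child of $y$ then also lies in $\mathrm{An}(Z\cup\{a\})$. Hence $F$ is adjacent to $y$ in $M_e(\mathrm{An}(Z\cup\{a\}))$, and the path can be rerouted through $y$. Thus separation in $G_e$ implies separation in $G_e'$, which implies (R2).

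For (R3), let $F\perp_ey\mid S$. The set $S$ contains no descendant of $y$, since otherwise $F$ and $y$ would be adjacent in the moral graph. Also, $S$ separates $F$ from $\mathrm{pa}(y)\setminus S$, because a path to a parent extends to $y$. The graphs $G_e$ and $G_e'$ agree on $\{F\}\cup\mathrm{An}(S\cup\mathrm{pa}(y))$. So the law of $\boldsymbol k_{\mathrm{pa}(y)}$ given $\boldsymbol x_S$ is the same in both environments. As $S$ contains no descendant of $y$,
$$m^{(e,S)}=\mathbb E^{(e)}\big[\,\mathbb E^{(e)}[y\mid\boldsymbol k_{\mathrm{pa}(y)}]\bigm|\boldsymbol x_S\big],$$
and (2) gives (R3).

(b) Each relation amounts to the vanishing of finitely many rational functions of the parameters. It therefore suffices, for each separation that fails, to find one parameter value at which the relation fails. We use the fact that a linear Gaussian model on a DAG has, for almost all parameters, only the conditional independences given by d-separation (Spirtes et al., 2000, Theorem 3.2). This settles (R1).

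Now let $b$ be $y$ or a covariate, and suppose $Z$ does not separate $F$ from $b$ in $G_e$. The first edge of a connecting path comes from the family of some $v\in I_e\cap\mathrm{An}(Z\cup\{b\})$. The path survives if we keep only the arrow $F\to v$.

If $v\in J_e$, regard $F$ as a Gaussian parent of $v$. Generically, it has a nonzero coefficient in the regression of $k_b$ on $(\boldsymbol x_Z,F)$. Shifting the intercept of $v$ then changes $\mathbb E[k_b\mid\boldsymbol x_Z]$.

Otherwise $y\in J_e$ and $v$ is a child of $y$. Split off from the noise of $y$ an independent Gaussian part $u$ of variance $\tau$, and regard $u$ as a new parent of $y$. Every node adjacent to $F$ is equal or adjacent to $y$. Hence $Z$ does not separate $u$ from $b$. Generically, the residual $r$ of $k_b$ on $(1,\boldsymbol x_Z)$ therefore has $\mathrm{Cov}(r,u)\ne0$. The derivatives in $\tau$ of the residual variance and of the slope vector are
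$$\mathrm{Cov}(r,u)^2/\tau^2\qquad\text{and}\qquad \mathrm{Var}(\boldsymbol x_Z)^{-1}\mathrm{Cov}(\boldsymbol x_Z,u)\,\mathrm{Cov}(r,u)/\tau^2 .$$
The first is nonzero, which settles (R2). If $b=y$, then $v\in\mathrm{An}(Z)$, so generically $\mathrm{Cov}(\boldsymbol x_Z,u)\neq0$. The second derivative in the display is then nonzero, which settles (R3). ∎

### B.2 Proof of Lemma 1

We use the standard properties of d-separation (Pearl, 1988, Section 3.3): decomposition, composition, weak union, contraction, intersection and weak transitivity. The last says that if $Z$ and $Z\cup\{c\}$ both separate $a$ and $b$, then $Z$ separates $c$ from $a$ or from $b$.

*Step 1: edges of $\Gamma_e$ preserve membership in $\mathcal I_e$.* Suppose $F\perp_ea\mid S$. Then
$$F\perp_ey\mid S\iff F\perp_e\{y,a\}\mid S\iff F\perp_ey\mid S\cup\{a\}.$$
The first equivalence uses composition and decomposition. The second uses weak union and contraction. Suppose instead that $y\perp a\mid S$, that is, $y\perp_ea\mid S\cup\{F\}$. Then
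$$y\perp_eF\mid S\iff y\perp_e\{F,a\}\mid S\iff y\perp_eF\mid S\cup\{a\}.$$
Here the first equivalence uses contraction and decomposition. The second uses weak union and intersection.

*Step 2: $\mathcal I_e$ is connected.* Let $A=[p]\cap\mathrm{An}(y)$ and $S\in\mathcal I_e$. If $S\not\subseteq A$, let $a$ be the last element of $S\setminus A$ in a topological order. It is not an ancestor of $y$ or of another element of $S$, so $S\setminus\{a\}\in\mathcal I_e$ by (S2). Repeating this leads to $S\cap A$. By (S1), we can then add the remaining elements of $A$ one at a time.

Thus $S$ is joined to $A$ by a sequence in $\mathcal I_e$ whose consecutive members have the form $S'$ and $S'\cup\{a\}$. For each such pair, weak transitivity gives $F\perp_ea\mid S'$ or $y\perp_ea\mid S'$. The latter implies $y\perp a\mid S'$. So each step is an edge of $\Gamma_e$. Since $\mathcal I_e$ is nonempty, it is a connected component. ∎

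### B.3 Proof of Lemma 2

Let $W=\mathrm{An}(S^\circ\cup\{y\})$. By Lemma A.1(a), $W\cap B=\emptyset$, and so $W\cap K=S^\circ$.

Suppose $S^\circ\notin\mathcal I_e$. Then some path $F=v_0,v_1,\dots,v_r=y$ in $M_e(W)$ avoids $S^\circ$. If it contained covariates, the one closest to $y$ would lie in $W\cap K=S^\circ$ by Lemma A.2. So the path is bare.

By Condition 3, the path is not contained in $M_e(\mathrm{An}(y))$. Let $v_iv_{i+1}$ be its first edge outside that graph. Let $w\in W$ be a node whose family in $G_e$ contains both ends of this edge. Then $w\notin\mathrm{An}(y)$, whereas $v_i\in\mathrm{An}(y)\cup\{F\}$. Hence $v_i$ is a parent of $w$.

Follow a directed path from $w$ to $S^\circ$, and let $j$ be the first covariate on it, possibly $w$ itself. Then $j\in W\setminus\mathrm{An}(y)$. We now form two walks.

First, go from $y$ back along the original path to $v_{i+1}$, step to $w$ unless $v_{i+1}=w$, and follow the directed path to $j$. This is a bare walk in $M(W)$, so $j\in K$ by Lemma A.2.

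Second, $v_0,\dots,v_i,w,\dots,j$ is a bare walk from $F$ to $j$ in $M_e(\mathrm{An}(\{y,j\}))$. Lemma A.1(b) gives $j\in B_e$, which contradicts $W\cap B=\emptyset$. ∎

### B.4 Proof of Lemma 3

By Condition 4, every $j\in C$ descends from $y$, so that $\mathrm{An}(\{y,j\})=\mathrm{An}(j)$.

*Step 1: if $j\in B_e$ and $i$ is a neighbor with $j\in\mathrm{An}(i)$, then $i\in T_e$.* By Lemma A.1(a), $j\in C$, so $y\in\mathrm{An}(i)$. The graph $M_e(\mathrm{An}(i))$ contains a bare path from $F$ to $y$, by the same lemma. It also contains a bare path from $y$ to $i$. Since $y$ is not a covariate, their concatenation is bare.

*Step 2: $B_e=T_e\cap C$.* Lemma A.1(a) and Step 1 with $i=j$ give $B_e\subseteq T_e\cap C$. Lemma A.1(b) gives the reverse inclusion.

*Step 3: $B_e=U_e\cap C$.* Since $U_e\subseteq T_e$, it suffices to show $B_e\subseteq U_e$. Let $j\in B_e$, and let $i$ be an untouched neighbor. Some set $Z$ of covariates separates $F$ and $i$, and so does $Z\cap\mathrm{An}(i)$ by (S2). By Step 1, this set omits $j$. Hence $j\in U_e$.

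*Step 4: comparability.* Suppose some neighbor $i$ that descends from $y$ is untouched. Let $j$ be a touched candidate in $\mathrm{An}(y)$. The graph $M_e(\mathrm{An}(i))$ contains bare paths from $F$ to $j$, from $j$ to $y$, and from $y$ to $i$. The only covariate in the interior of their concatenation is $j$. Every set of covariates that separates $F$ and $i$ must therefore contain $j$, so $j\notin U_e$. This proves $U_e\subseteq C$.

If there is no such $i$, then $C\subseteq T_e$. Steps 2 and 3 give $C=B_e\subseteq U_e$. ∎

### B.5 Proof of Theorem 1

Suppose $B_{e^*}\ne U_{e^*}$. By Lemma 3, $U_{e^*}\not\subseteq C$, and hence $C\subseteq U_{e^*}$. Then $B_{e^*}=C$. Since every $B_e$ is contained in $C$, we get $B=B_{e^*}$.

Suppose instead that $B_{e^*}=U_{e^*}$. Then $U_{e^*}\subseteq C$, so $|U_e|\le|U_{e^*}|\le|C|$ for every $e$. No $U_e$ can strictly contain $C$. Lemma 3 therefore gives $U_e\subseteq C$ and $B_e=U_e$ for every $e$, and hence $B=\bigcup_eU_e$.

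In both cases $\widetilde B=B$. By Lemma 2, $K\setminus\widetilde B=S^\circ$ belongs to every $\mathcal I_e$. By Lemma 1, its component in $\Gamma_e$ is $\mathcal I_e$. Finally, $m^{(e,S)}=m^{(0,S)}$ for $S\in\mathcal I_e$. ∎

### B.6 Proof of Theorem 2

Let $j\in B_f$ for some environment $f$, and put $W=\mathrm{An}(\{y,j\})$. By Lemma A.1(a), there is a bare path $F,v,\dots,y$ in $M_f(W)$, where possibly $v=y$. Its first edge comes from the family of some $w\in W\cap I_f$. In particular $w\ne y$, and $v$ is either $w$ or a parent of $w$.

Follow a directed path from $w$ to $\{y,j\}$, and let $c$ be the first node on it that is not hidden. The directed path $F\to w\to\dots\to c$ is bare. Condition 3 therefore excludes $c=y$. So $c$ is a covariate, and $c\in T_f$.

Define a parent $v'$ of $c$ as follows. If $c=w$, take $v'=v$. Otherwise take the predecessor of $c$ on the directed path. In both cases $v'$ is not a covariate, and it either equals $y$ or is joined to $y$ by a bare walk in $M(W)$. Lemma A.2 gives $c\in K$.

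Since $L$ is a cover, $c\in T_e$ for some $e\in L$. Take a bare path from $F$ to $c$ in $M_e(\mathrm{An}(c))\subseteq M_e(W)$. As $c$ has no child in $\mathrm{An}(c)$, the node before $c$ on this path is a parent of $c$ in $G_e$. It is therefore equal or adjacent to $v'$. Bypassing $c$ gives a bare walk from $F$ to $y$ in $M_e(W)$, so $j\in B_e$.

Thus $B=\bigcup_{e\in L}B_e$, and Lemmas 1 and 2 identify every $\mathcal I_e$. Choosing one environment for each touched candidate gives a cover of size at most $|K|$. ∎

### B.7 Proof of Corollary 1

For $S\in\mathcal I$, the risk in environment $e$ is $\mathbb E^{(e)}[y^2]-\mathbb E^{(e)}[m^{(0,S)}(\boldsymbol x)^2]$. The first term does not depend on $S$. The second is determined by environment $0$ and the covariate law of $e$.

Under Condition 5, each parent of $y$ is a neighbor and satisfies (3) by (S1). So $S^*\subseteq K$. Since $S^*\in\mathcal I$, no parent lies in $B$. Thus $S^\circ\supseteq S^*$, and Lemma 2 with Condition 5 gives $m^{(0,S^\circ)}=m^*$. ∎

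### B.8 Proof of Theorem 3

Throughout, $h,u_y,u_1,\dots,u_p$ are independent standard normal variables.

(a) Put $\delta_i^{(e)}=2^i\mathbb 1\{i\in T_e\}$, with $T_0=\emptyset$. The base model is
$$x_i=\delta_i^{(e)}+\sqrt2\,u_i,\qquad y=\sum_ix_i+\sqrt3\,u_y .$$
For $j\in\bigcup_eT_e$, alternative $j$ replaces the equations for $x_j$ and $y$ by
$$x_j=\delta_j^{(e)}+h+u_j,\qquad y=\sum_{i\ne j}x_i+2h+u_y .$$
The covariate laws agree in every environment. The joint laws agree whenever $j\notin T_e$, because $2h+u_y$ given $x_j$ is then $\mathcal N(x_j,3)$.

We check Condition 2. Relation (R1) never holds, so $K=[p]$. Relation (R2) holds exactly when $a\notin T_e$. This agrees with separation, since the covariates are connected in $G$ only through the childless node $y$. For (R3), the difference $m^{(e,S)}-m^{(0,S)}$ equals
$$\sum_{i\in T_e\setminus S}2^i\qquad\text{and}\qquad\sum_{i\in T_e\setminus(S\cup\{j\})}2^i-2^j\mathbb 1\{j\in T_e\cap S\}$$
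in the base model and in alternative $j$, respectively. Distinct powers of two cannot cancel. So the difference vanishes only when all its terms are absent, which is exactly when $F\perp_ey\mid S$.

The set $[p]$ is invariant in the base model, and $[p]\setminus\{j\}$ is invariant in alternative $j$. Hence Condition 3 holds in both. However, $[p]$ is not invariant in alternative $j$. Suppose a strategy, run on the base model, labels no environment that touches $j$. It then receives identical answers under alternative $j$, and must be wrong on one of the two models.

(b) Fix $j$, and let $x_i=\mathbb 1\{e=i\}+u_i$ for $i\ne j$. Compare the two models
$$x_j=\mathbb 1\{e=j\}+u_j,\quad y=\frac{x_j+u_y}{\sqrt2}\qquad\text{and}\qquad y=u_y,\quad x_j=\mathbb 1\{e=j\}+\frac{y+u_j}{\sqrt2}.$$
In both, (R1) holds exactly when $a\ne j$, (R2) holds exactly when $a\ne e$, and (R3) always holds for $e\ne j$. In environment $j$, a set is invariant in the first model exactly when it contains $j$. In the second, it is invariant exactly when it omits $j$. All of this agrees with separation, so Condition 2 holds.

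The two models have the same covariate laws, and the same joint laws outside environment $j$. Environment $j$ must therefore be labeled. The covariate laws also do not depend on $j$, so a choice made without labels must include every $j$.

(c) The base model is $y=u_y$ and $x_i=\mathbb 1\{e=i\}+y+u_i$. Alternative $j$ replaces the equations for $x_j$ and $y$ by
$$x_j=\mathbb 1\{e=j\}+\sqrt2\,u_j,\qquad y=x_j/2+u_y/\sqrt2 .$$
Both models have $I_e=\{e\}$, and their joint laws agree outside environment $j$.

The regression on $\boldsymbol x_Z$ of $y$, or of any other covariate, has all slopes equal to $1/(1+|Z|)$. So (R1) never holds. A mean shift $\boldsymbol\mu$ changes the intercept for response $b$ by
$$\mu_b-\frac{1}{1+|Z|}\sum_{i\in Z}\mu_i .$$
When only $x_e$ moves, this vanishes exactly when $e\notin Z\cup\{b\}$. In environment $j$ of alternative $j$, we have $\mu_j=1$ and all other means are $1/2$, so it vanishes exactly when $j\in Z$. Both patterns agree with separation, so Condition 2 holds.

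The base model has $\mathcal I=\{\emptyset\}$, and alternative $j$ has $\mathcal I=\{\{j\}\}$. Without data from environment $j$, they cannot be distinguished.

(d) Let $y=u_y$ and $x_1=\epsilon_ey+u_1$, and let $x_i=u_i$ for $i>1$. In the base model, every $\epsilon_e$ equals $1$. In alternative $j$, we set $\epsilon_j=-1$ instead. The covariate laws agree everywhere, and the joint laws agree outside environment $j$. The set $\{1\}$ is invariant only in the base model. ∎

## C Proof of Theorem 4

*Step 1: perturbation.* Let $\boldsymbol\Omega$ be some $\boldsymbol\Omega^{(e)}$ or its block for $(1,\boldsymbol x)$. Suppose its sample version satisfies $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_2\le\rho\le\kappa_L/2$.

Let $J$ index the constant, the set $Z$ and the response $b$. Let $\boldsymbol g$ be column $b$ of $\boldsymbol\Omega_J^{-1}$. Then $s(b,Z)=1/g_b$ and $\boldsymbol\theta(b,Z)=-\boldsymbol g_{-b}/g_b$, and the same formulas hold for the sample versions. Both $\boldsymbol\Omega_J$ and $\widehat{\boldsymbol\Omega}_J$ have eigenvalues in $[\kappa_L/2,2\kappa_U]$. Hence
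$$g_b,\widehat g_b\ge\frac1{2\kappa_U},\qquad\|\boldsymbol g\|_2,\|\widehat{\boldsymbol g}\|_2\le\frac2{\kappa_L},\qquad\|\widehat{\boldsymbol g}-\boldsymbol g\|_2\le\frac{2\rho}{\kappa_L^2}.$$
Every discrepancy computed from such matrices is therefore within $c_0\rho$ of its true value, simultaneously over all subsets. Here $c_0$ depends only on $(\kappa_L,\kappa_U)$. Take $\rho=\min\{\kappa_L/2,\lambda/(3c_0)\}$.

*Step 2: concentration.* Every unit linear form in $(1,\boldsymbol x,y)$ is Gaussian with second moment at most $\kappa_U$. We apply the bound for sub-Gaussian sample second moments (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $c$ large enough, any sample of size at least $c(p+t')/\lambda^2$ gives $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_2\le\rho$ with probability at least $1-2e^{-t'}$.

Use this with $t'=t+\log|\mathcal E|$ for the covariate block of each environment. Use it with $t'=t$ for the first $n$ units of environments $0$ and $e^*$. Here $e^*$ is the nonrandom population choice, and its outcomes are defined whether or not they are revealed. All these bounds hold on an event $\mathcal A$ of probability at least $1-6e^{-t}$.

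*Step 3: selection.* On $\mathcal A$, every decision about (R1) and (R2) is correct. The procedure therefore recovers $K$, all $U_e$ and all $\Gamma_e$, and it selects $e^*$. Its decisions about (R3) in that environment are then correct as well. Theorem 1 gives $\widehat S=S^\circ$ and $\widehat{\mathcal I}_e=\mathcal I_e$.

Under Condition 5, Section B.7 gives $S^\circ\supseteq S^*$ and $m^{(0,S^\circ)}=m^*$. Any $j\in S^\circ\setminus S^*$ would thus have slope zero in this regression. By Gaussianity, (R1) would hold for $(j,S^\circ\setminus\{j\})$, which is impossible for a neighbor. Hence $S^\circ=S^*$.

*Step 4: estimation.* The noise of $y$ is Gaussian and independent of $\boldsymbol x_{S^*}$. Let $\widehat{\boldsymbol\Omega}_*$ be the sample second moment matrix of $(1,\boldsymbol x_{S^*})$ over the labeled units of environment $0$. The error of least squares on these regressors equals $\sigma(n\widehat{\boldsymbol\Omega}_*)^{-1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta\sim\mathcal N(\boldsymbol0,\boldsymbol I_{|S^*|+1})$.

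On $\mathcal A$, the smallest eigenvalue of $\widehat{\boldsymbol\Omega}_*$ is at least $\kappa_L/2$. By Gaussian concentration, $\|\boldsymbol\zeta\|_2\le\sqrt{|S^*|+1}+\sqrt{2t}$ with probability at least $1-e^{-t}$. A union bound completes the proof. ∎
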